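# Dueling Bandits: How Many Arms Must the Best Banks Winner Beat?

Claude

*Autonomous unpublished manuscript*

## Abstract

When no arm beats all the others, a dueling bandit algorithm may aim for the Copeland set or for the Banks set. These sets can be disjoint, and we ask how many wins are lost by insisting on a Banks winner. We show that every tournament on $K$ arms has a Banks winner that beats at least $(K-1)/\log_2(K+1)$ arms. For all large $K$, we construct a tournament in which no Banks winner beats more than $O(K(\log\log K)^2/\log K)$ arms. Thus every Banks winner can lose to almost all arms, and the Copeland measure of the Banks set is zero.

The guaranteed winner can be found in polynomial time and learned with regret logarithmic in the horizon. Unless P = NP, no polynomial-time algorithm approximates the highest-scoring Banks winner within a factor $o(\log K/(\log\log K)^2)$. In contrast, mixtures of a fixed number of rankings always have a Banks winner with $\Omega(K)$ wins.

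## 1 Introduction

In a dueling bandit problem, a learner repeatedly chooses two of $K$ arms and observes a noisy comparison between them. The likelier outcomes of these comparisons form a tournament. If the tournament has cycles, one must decide which arms count as winners. Zoghi et al. [2] chose the Copeland set, whose members beat the largest number of opponents. Ramamohan, Rajkumar and Agarwal [1] gave a general algorithm, UCB-TS, that also handles the top cycle, the uncovered set and the Banks set [3].

The top cycle and the uncovered set contain the Copeland set, so aiming for them need not cost any wins. The Banks set is different. One of the test instances in [1] is a 13-arm tournament whose Banks and Copeland sets are disjoint, so that the two objectives conflict. How severe can this conflict be? An average arm beats $(K-1)/2$ others. Is there always a Banks winner that comes within a constant factor of this?

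We show that there is not, and we determine the worst case up to a factor $O((\log\log K)^2)$. Throughout, $\log$ is to base 2 and

$$\lambda_K=\frac{(\log\log K)^2}{\log K}.$$

**Table 1:** Summary of results. The score of an arm is the number of arms it beats.

| Question | Guarantee | Limit |
|---|---|---|
| Best score of a Banks winner | always at least $(K-1)/\log(K+1)$ | can be at most $(8+o(1))\lambda_KK$ |
| Polynomial-time approximation of that winner | factor $\log(K+1)$ | no factor $o(1/\lambda_K)$ unless P = NP |
| Best score for mixtures of $k$ rankings | at least $2^{-O(k)}K-1$ | the coefficient of $K$ must vanish as $k\to\infty$ |

**Related work.** The 13-arm example is due to Moulin [4], and Hudry [5] proved it smallest. Laffond, Laslier and Le Breton [6] introduced the *Copeland measure* of a tournament solution: the worst ratio between the best score in the solution and the best score overall. They obtained constant upper bounds for several classical solutions. Brandt and Grundbacher [7] gave a 36-arm tournament in which every Banks winner has score 17, below the average of 17.5. We know of no earlier upper bound for the Banks set that tends to zero. The corresponding ratio has also been studied for voting trees [8] and knockout brackets [9].

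Our construction builds on the counterexample of Brandt et al. [10] to a conjecture of Schwartz. Their tournament has two parts, and every transitive subset of either part is dominated from the other. We need an unbounded number of parts. Repeating their step directly makes the tournament far too large, and we avoid this by letting each part see the earlier ones only through short tags.

Some Banks winner can be found greedily [11], while recognizing Banks winners is NP-complete [12, 13]. Our hardness proof places a satisfiability gadget, in the spirit of [13], inside the new construction.

**Organization.** Section 2 gives definitions. Section 3 states the results on scores, and Section 4 applies them to dueling bandits. Proofs are in the appendices.

## 2 Tournaments, Banks Winners, and Regret Measures

**Tournaments.** Let $K\ge2$. Let $\mathcal P_K$ be the set of matrices $\mathbf P\in[0,1]^{K\times K}$ with $P_{ij}+P_{ji}=1$ and with $\Delta_{ij}=|P_{ij}-\frac12|>0$ for $i\ne j$. Arm $i$ *beats* arm $j$, written $i\succ j$, if $P_{ij}>\frac12$. We write $i\succeq j$ if $i\succ j$ or $i=j$. The *score* $c(i)$ is the number of arms that $i$ beats. The largest score is $c^*\ge(K-1)/2$.

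A set $Q$ of arms is *transitive* if $\succ$ orders it linearly. Its first element is then its *top*. An arm *dominates* $Q$ if it beats every member of $Q$. In particular, every arm dominates the empty set.

**Definition 1 (Banks set).** A *trajectory* is a transitive set that no arm dominates. The Banks set $\mathrm{BA}(\mathbf P)$ consists of the tops of trajectories. We write

$$\beta(\mathbf P)=\max_{i\in \mathrm{BA}(\mathbf P)}c(i).$$

Equivalently, Banks winners are the tops of inclusion-maximal transitive sets. For a transitive set $Q$, the procedure $\mathrm{EXTEND}(Q)$ repeatedly adds a dominator of the current set until none remains, and returns the final top. Its output $y$ is a Banks winner with $y\succeq x$ for all $x\in Q$. If $Q$ has a dominator, then $y$ is one.

**Regret measures.** In trial $t$, the learner chooses $(i_t,j_t)$, and $i_t$ wins with probability $P_{i_tj_t}$, independently of the past. We use the individual regrets

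$$r^{\mathrm{BA}}(i)=\mathbf 1(i\notin\mathrm{BA}(\mathbf P)),\qquad r^{\mathrm{CO}}(i)=1-\frac{c(i)}{c^*}.$$

The second is the Copeland regret of [1, Appendix E]. The cumulative regrets $\mathcal R_T^{\mathrm{BA}}$ and $\mathcal R_T^{\mathrm{CO}}$ are the sums, over $t\le T$, of the average regret of $i_t$ and $j_t$.

**Selection procedures.** UCB-TS maintains a matrix $\mathbf U$ of upper confidence bounds on $\mathbf P$, with an exploration parameter $\alpha$. In each trial it plays the pair that a selection procedure returns on input $\mathbf U$.

**Definition 2 (Safety conditions [1]).** A selection procedure is *safe* w.r.t. a tournament solution $S$ if the following hold whenever $\mathbf P\le\mathbf U$ entrywise:

1. If it returns $(a,a)$, then $a\in S(\mathbf P)$.
2. If it returns $(a,b)$ with $a\ne b$, then $a,b\in S(\mathbf P)$ or $U_{ab}+U_{ba}\ge1+\Delta_{ab}$.

We use the following case of [1, Theorem 8].

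**Theorem 3 (Ramamohan et al. [1]).** *Let $\mathbf P\in\mathcal P_K$, $\alpha>\frac12$, $\delta\in(0,\frac12]$ and $T\geq1$. Run UCB-TS with a procedure that is safe w.r.t. $S$. With probability at least $1-\delta$, the number of trials $t\le T$ with $(i_t,j_t)\notin S(\mathbf P)\times S(\mathbf P)$ is at most*

$$B_T=\left(\frac{(4\alpha-1)K^2}{(2\alpha-1)\delta}\right)^{1/(2\alpha-1)}+4\alpha\ln T\sum_{i<j}\frac1{\Delta_{ij}^2}.$$

## 3 Copeland Scores of Banks Winners

### 3.1 Finding a Banks Winner with Many Wins

An arbitrary Banks winner may have score 1. Indeed, if $a$ beats only $b$, and $b$ beats all arms other than $a$, then $\{a,b\}$ is a trajectory.

The classical halving argument gives a trajectory of logarithmic length, and some member of it must have a large score. That member need not be a Banks winner. Algorithm 1 therefore applies halving only to arms already known to be Banks winners. Each time this fails to give a trajectory, it discovers a new winner. All ties are broken by index.

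**Algorithm 1** HIGHSCORE-BA

```
 1: W ← ∅
 2: loop
 3:    Q ← ∅;  A ← W
 4:    while A ≠ ∅ do
 5:       w ← an arm of A with the most wins within A
 6:       Q ← Q ∪ {w};  A ← {v ∈ A : v ≻ w}
 7:    end while
 8:    if no arm dominates Q then return an arm of Q with largest score
 9:    W ← W ∪ {EXTEND(Q)}
10: end loop
```

**Theorem 4 (Score guarantee).** *For every $\mathbf P\in\mathcal P_K$, Algorithm 1 runs in time polynomial in $K$ and returns a Banks winner with score at least $(K-1)/\log(K+1)$.*

### 3.2 Tournaments in Which Every Banks Winner Has Few Wins

Our main result is that the logarithmic loss is nearly unavoidable.

**Theorem 5 (All Banks winners can lose to almost all arms).** *For every sufficiently large $K$, there is $\mathbf P\in\mathcal P_K$, with off-diagonal entries in $\{\frac14,\frac34\}$, such that*

$$\beta(\mathbf P)\le(8+o(1))\,\frac{K(\log\log K)^2}{\log K}.$$

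The tournament has a large base, divided into $m$ groups, and $m$ small layers. Each layer beats its own group and little else in the base. The layers are arranged so that a transitive set that misses a layer is dominated by an arm of that layer. A transitive set whose top is in the base must miss the layer that beats that top. Hence no base arm is a Banks winner.

Since $(K-1)/2\le c^*\le K-1$, the two theorems give the following.

**Corollary 6 (Copeland measure of the Banks set).** *As $K\to\infty$,*

$$\frac1{\log(K+1)}\le\min_{\mathbf P\in\mathcal P_K}\frac{\beta(\mathbf P)}{c^*}\le(16+o(1))\lambda_K.$$

*In particular, the Banks set has Copeland measure zero.*

The upper bound passes to every refinement of the Banks set. The tournament equilibrium set [14] and the minimal extending set [15] therefore also have Copeland measure zero.

Randomizing among the winners does not help. On the instances of Theorem 5, fix any distribution on Banks winners. A uniformly random arm beats a draw from it with probability at least $1-(\beta(\mathbf P)+1)/K$. So some fixed arm does so with probability $1-O(\lambda_K)$.

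### 3.3 Competing with the Best Banks Winner

One might hope to improve on Algorithm 1 whenever a high-scoring Banks winner exists. Almost the same loss is then forced by computation.

**Theorem 7 (Hardness of approximation).** *There is a constant $C$ for which it is NP-hard to distinguish $K$-arm tournaments with $\beta\ge(1-C\lambda_K)K$ from those with $\beta\le C\lambda_KK$. Consequently, unless P = NP, no polynomial-time algorithm always returns a Banks winner whose score is within a factor $o(1/\lambda_K)$ of $\beta$.*

### 3.4 Mixtures of Few Rankings

Call $\mathbf P$ a *mixture of $k$ rankings* if there are linear orders $<_1,\dots,<_k$ and weights $p_1,\dots,p_k\ge0$ summing to 1 such that

$$P_{ij}=\sum_{r=1}^kp_r\mathbf 1(j<_ri)\qquad\text{for } i\ne j.$$

This models a population with $k$ types of user. For fixed $k$, the loss is only a constant factor.

**Theorem 8 (Score guarantee for mixtures).** *If $\mathbf P\in\mathcal P_K$ is a mixture of $k$ rankings, then*

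$$\beta(\mathbf P)+1\ge\frac{K}{(2k+1)\,2^{2k-1}}.$$

Every tournament is induced by some mixture [16]. By Theorem 5, the coefficient of $K$ in any such bound must therefore tend to zero as $k\to\infty$.

## 4 UCB-BA⁺: Dueling Bandit Algorithm for High-Scoring Banks Winners

Define

$$\mathrm{BA}^+(\mathbf P)=\Big\{i\in\mathrm{BA}(\mathbf P):c(i)\ge\frac{K-1}{\log(K+1)}\Big\}.$$

This set is nonempty by Theorem 4, so $\mathrm{BA}^+$ is a tournament solution. Algorithm 2 runs HIGHSCORE-BA for as long as the confidence bounds settle the comparisons it needs. We write UCB-BA⁺ for UCB-TS with this procedure.

**Algorithm 2** SELECTPROC-BA⁺

```
1: Input: UCB matrix U
2: Run HIGHSCORE-BA. Whenever it inspects a pair i < j:
3:    if U_ij ≥ 1/2 and U_ji ≥ 1/2 then stop and return (i, j)
4:    else answer i ≻ j if U_ij ≥ U_ji, and j ≻ i otherwise
5: When HIGHSCORE-BA outputs a, return (a, a)
```

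**Theorem 9 (Safety of SELECTPROC-BA⁺).** *SELECTPROC-BA⁺ runs in polynomial time and is safe w.r.t. $\mathrm{BA}^+$.*

**Corollary 10 (Banks regret against Copeland regret).**

1. *Let $\mathbf P\in\mathcal P_K$, $\alpha>\frac12$, $\delta\in(0,\frac12]$ and $T\geq1$. With probability at least $1-\delta$, UCB-BA⁺ satisfies*
$$\mathcal R_T^{\mathrm{BA}}\le B_T,\qquad \mathcal R_T^{\mathrm{CO}}\le\Big(1-\frac1{\log(K+1)}\Big)T+B_T.$$
2. *On the instances of Theorem 5, every sequence of pairs satisfies*
$$\mathcal R_T^{\mathrm{BA}}+\mathcal R_T^{\mathrm{CO}}\ge\big(1-(16+o(1))\lambda_K\big)T,$$
*where the $o(1)$ term depends only on $K$.*

A learner with sublinear Banks regret can thus always retain a fraction $1/\log(K+1)$ of the best Copeland score in the long run. In the worst case it cannot retain more than $O(\lambda_K)$.

## 5 Conclusion

The conflict between the Banks and Copeland sets, first visible on 13 arms, grows without bound. In the worst case, the best Banks winner beats $K/(\log K)^{1+o(1)}$ arms. The optimal polynomial-time approximation factor is $(\log K)^{1+o(1)}$ unless P = NP.

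Our negative results are asymptotic, and the instances are far too large for experiments. We have not closed the gap of order $(\log\log K)^2$ between Theorems 4 and 5. We also do not know whether the exponential dependence on $k$ in Theorem 8 is necessary.

## A Proof of Theorem 4

PROOF. Every arm added to $W$ is an output of EXTEND, so $W\subseteq\mathrm{BA}(\mathbf P)$ throughout. During the inner loop, $Q$ is a transitive subset of $W$, and $A$ is the set of its dominators in $W$. When that loop ends, no arm of $W$ dominates $Q$.

If line 9 is reached, then $Q$ has a dominator. The arm $\mathrm{EXTEND}(Q)$ therefore dominates $Q$, and so it is not yet in $W$. Hence there are at most $K+1$ passes of the outer loop, each taking polynomial time.

Consider the last pass, and let $t=|Q|\ge1$. The arm chosen in line 5 loses to at most $(|A|-1)/2$ members of $A$. Thus $|A|+1$ is at least halved in each step, which gives $t\le\log(K+1)$.

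Since $Q$ has no dominator, each of the $K-t$ arms outside $Q$ loses to some member of $Q$. Counting also the pairs within $Q$,

$$\sum_{w\in Q}c(w)\ge K-t+\binom t2\ge K-1.$$

The returned arm lies in $W$ and has score at least $(K-1)/t$. □

## B Proof of Theorem 5

Call a tournament *$s$-short* if all its transitive sets have at most $s$ elements. We begin with a standard source of such tournaments.

**Lemma 11 (Erdős and Moser [17]).** *For $n\ge2$, there is a $\lceil2\log n\rceil$-short tournament on $n$ vertices. One can be found in time $n^{O(\log n)}$.*

PROOF. Let $s=\lceil2\log n\rceil$, and orient all pairs independently at random. Count the sequences of $s+1$ distinct vertices in which each vertex beats all later ones. Their expected number is less than $n^{s+1}2^{-s(s+1)/2}\le1$. The method of conditional expectations finds an orientation with no such sequence in the stated time. □

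**The layered tournament.** Let $m,n,s,h$ be positive integers such that $m$ divides $n$ and

$$ms^2h<n.\tag{1}$$

Call the elements of $[n]$ *tags*. Fix a map $\gamma:[n]\to[m]$ that takes each value $n/m$ times. Let $R$ be an $s$-short tournament on the tags, and let $H$ be an $h$-short tournament on at least $n^{sm}$ vertices.

The arms form disjoint layers $L_0,\dots,L_m$. The *base* $L_0$ is any set of arms, each carrying a tag. For $1\le j\le m$, let

$$L_j=\{(a;Y_0,\dots,Y_{j-1}):a\in[n],\ Y_0,\dots,Y_{j-1}\in[n]^s\}.$$

So an arm $v\in L_j$ has a tag $a$, and a list $Y_i(v)$ of $s$ tags for each earlier layer $i$. Pairs are oriented as follows.

- **(E1)** Arms in the same layer with different tags are oriented as their tags are in $R$.
- **(E2)** For $j\ge1$, the $n^{sj}$ arms of $L_j$ with a given tag form a copy of a subtournament of $H$. Base arms with the same tag are oriented arbitrarily.
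- **(E3)** Let $u\in L_i$ have tag $a$, and let $v\in L_j$ with $j>i$. Then $v\succ u$ if $a$ occurs in $Y_i(v)$, or if $i=0$ and $\gamma(a)=j$. Otherwise $u\succ v$.

**Lemma 12.** *Let $Q$ be transitive. For each $j\ge0$, at most $s$ tags occur in $Q\cap L_j$. For each $j\ge1$, we have $|Q\cap L_j|\le sh$.*

PROOF. Choose one arm of $Q\cap L_j$ for each tag that occurs. By (E1), these tags form a transitive set in $R$, so there are at most $s$ of them. For $j\ge1$, (E2) allows at most $h$ arms of $Q\cap L_j$ per tag. □

**Lemma 13.** *Let $\ell\in[m]$. Every transitive set $Q$ disjoint from $L_\ell$ is dominated by an arm of $L_\ell$. Consequently, no base arm is a Banks winner.*

PROOF. For each $i<\ell$, Lemma 12 lets us choose a list $Y_i\in[n]^s$ containing all tags of $Q\cap L_i$.

Call a tag *blocked* if it occurs in $Y_\ell(v)$ for some $v\in Q$ in a layer after $L_\ell$. By Lemma 12, there are at most $(m-1)sh$ such arms $v$, so at most $(m-1)s^2h$ tags are blocked. By (1), some tag $a$ is not blocked. Let

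$$w=(a;Y_0,\dots,Y_{\ell-1})\in L_\ell.$$

By (E3) and the choice of the lists, $w$ beats all members of $Q$ in earlier layers. Since $a$ is not blocked and $\ell\ne0$, it also beats all members of $Q$ in later layers. So $w$ dominates $Q$.

Now let $Q$ be transitive with top $z\in L_0$, and let $\ell$ be the value of $\gamma$ at the tag of $z$. Every arm of $L_\ell$ beats $z$, so $Q\cap L_\ell=\emptyset$. Hence $Q$ has a dominator and is not a trajectory. □

It remains to choose the parameters.

PROOF OF THEOREM 5. For large $m$, put

$$n=m^2\lceil(\log m)^5\rceil,\qquad s=\lceil2\log n\rceil,\qquad h=\lceil2sm\log n\rceil.$$

Lemma 11 supplies $R$ and $H$. We have $\log n=(2+o(1))\log m$ and $s=(4+o(1))\log m$. Therefore $ms^2h=O(m^2(\log m)^4)$, and (1) holds.

The layers $L_1,\dots,L_m$ together contain $M\le mn^{1+sm}$ arms. Let $K_m=m^3n^{1+sm}$. This sequence increases with $m$, and

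$$\log K_m=(8+o(1))\,m(\log m)^2.$$

Given a large $K$, choose $m$ with $K_m\le K<K_{m+1}$. Then $\log K=(8+o(1))m(\log m)^2$ and $\log\log K=(1+o(1))\log m$. It follows that

$$\frac1m=(8+o(1))\lambda_K.\tag{2}$$

Place $K-M$ arms in the base, with at most $K/n+1$ arms per tag. Set $P_{ij}=\frac34$ whenever $i\succ j$.

By Lemma 13, each Banks winner $w$ lies in some $L_j$ with $j\ge1$. By (E3), it beats a base arm only if that arm's tag lies in $\gamma^{-1}(j)$ or occurs in $Y_0(w)$. Hence

$$c(w)\le M+\Big(\frac nm+s\Big)\Big(\frac Kn+1\Big).\tag{3}$$

Since $M\le K/m^2$, $s=o(n/m)$ and $n=o(K)$, the right side is $(1+o(1))K/m$. Together with (2), this proves the theorem. □

## C Proof of Theorem 7

The reduction must construct $H$ in polynomial time, and Lemma 11 is too slow for this. We use instead the explicit bipartite Ramsey graphs given by Li's two-source extractors.

**Lemma 14 (Li [18]).** *There are an integer $d\ge1$ and polynomial-time computable functions $f_b:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$, for $b\ge2$, such that $f_b$ is nonconstant on $A\times B$ whenever $|A|,|B|\ge b^d$.*

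**Lemma 15.** *For $b\geq2$, a $4b^d$-short tournament on $2^b$ vertices can be constructed in time $2^{O(b)}$.*

PROOF. Order the $b$-bit strings numerically. For $u<v$, let $u\succ v$ exactly when $f_b(u,v)=1$.

Suppose $Q$ is transitive and has size $4b^d$. Split it into equal halves in two ways: numerically, and according to $\succ$. The resulting $2\times2$ table has all row and column sums equal to $2b^d$. So both cells on one of its diagonals have size at least $b^d$. Let $A$ be the numerically lower of these cells and $B$ the other. Either all of $A$ beats all of $B$, or the reverse holds. Thus $f_b$ is constant on $A\times B$, contradicting Lemma 14. □

PROOF OF THEOREM 7. We reduce from 3SAT. Let $\varphi$ be a formula with $N$ variables and clauses in total. By adding unused variables, we may assume that $N$ is large.

*The gadget.* For each variable, take three arms $x_i,\bar x_i,e_i$ forming a directed triangle. Let earlier triangles beat later ones, and call the resulting set of arms $X$. Let $\mathcal C$ consist of the clauses, regarded as subsets of $X$, and all singletons $\{e_i\}$.

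A subset of $X$ is transitive exactly when it contains at most two arms of each triangle. So a transitive subset containing every $e_i$ contains at most one literal per variable, and any such choice of literals is allowed. Therefore

$$\varphi\text{ is satisfiable}\iff\text{some transitive subset of }X\text{ meets every }D\in\mathcal C.\tag{4}$$

*The parameters.* Put

$$m=\Big\lceil\frac{\log N}{(\log\log N)^2}\Big\rceil,\qquad n=m^{d+2},\qquad s=\lceil2\log n\rceil.$$

We use the layers $L_1,\dots,L_m$ of Appendix B, a special arm $g$, and one further layer

$$L_{m+1}=\{(D;Y_0,\dots,Y_m):D\in\mathcal C,\ Y_0,\dots,Y_m\in[n]^s\}.$$

Let $M=1+|X|+\sum_{j=1}^{m+1}|L_j|$. Since $sm\log n=O(\log N)$, we have $M=N^{O(1)}$. Set $K=mNM$, so that $\log K=\Theta(\log N)$.

Obtain $R$ from Lemma 11. Obtain $H$ from Lemma 15 with $b=\lceil\log M\rceil$ and $h=4b^d$. Both steps take time polynomial in $N$. As $b\le m^{1+o(1)}$, we have $ms^2h\le m^{d+1+o(1)}<n$, so (1) holds.

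*The tournament.* The base consists of $X$ and $K-M$ *filler* arms, with at most $K/n+1$ fillers per tag. All arms of $X$ get tag 1. Orient $L_0\cup\dots\cup L_m$ by (E1)–(E3), using the freedom in (E2) to keep the orientation of $X$. The remaining pairs are oriented as follows.

- The layer $L_{m+1}$ forms a copy of a subtournament of $H$.
- An arm $(D;Y_0,\dots,Y_m)$ beats $x\in X$ exactly when $x\notin D$.
- For $i\le m$, it beats $u\in L_i\setminus X$ exactly when the tag of $u$ occurs in $Y_i$.
- The arm $g$ loses to all of $L_{m+1}$ and beats every other arm.

*No base arm is a Banks winner.* Let $Q$ be transitive with top $z\in L_0$. Then $Q$ excludes $g$, and it misses the layer $L_\ell$ given by the value of $\gamma$ at the tag of $z$. It has at most $h$ arms in $L_{m+1}$, and these block at most $sh$ further tags. In total, at most $(m-1)s^2h+sh<n$ tags are blocked. The argument of Lemma 13 therefore gives a dominator of $Q$ in $L_\ell$.

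*Satisfiable formulas.* Take a transitive set $Q_X\subseteq X$ as in (4). The set $Q_X\cup\{g\}$ is transitive with top $g$. A dominator would have to beat $g$, and hence be an arm $(D;Y_0,\dots,Y_m)$. But this arm loses to a member of $Q_X\cap D$. So $g$ is a Banks winner, and

$$\beta\ge c(g)\ge K-M\ge(1-1/m)K.$$

*Unsatisfiable formulas.* Let $Q$ be transitive with top $g$, so that $Q\cap L_{m+1}=\emptyset$. By (4), $Q$ misses some $D\in\mathcal C$. By Lemma 12, for each $i\le m$ we can choose a list $Y_i$ containing all tags of $Q\cap L_i$. Then $(D;Y_0,\dots,Y_m)$ dominates $Q$. So $g$ is not a Banks winner.

All Banks winners thus lie in $L_1\cup\dots\cup L_{m+1}$. Each beats fillers of at most $n/m+s$ tags, so (3) applies. Since $M\le K/m$, $s\le n/m$ and $n\le K$, we get $\beta\le5K/m$.

Finally, $\log K=\Theta(\log N)$ gives $5/m\le C\lambda_K$ for an absolute constant $C$. This proves the first statement.

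For the second, consider an algorithm that always returns a Banks winner and has approximation factor $o(1/\lambda_K)$. For large $N$, its output has score above $C\lambda_KK$ exactly when $\varphi$ is satisfiable. It would therefore decide 3SAT. □

## D Proof of Theorem 8

We combine a standard count of transitive sets with the sample compression argument of Littlestone and Warmuth [19]. Write $N[y]=\{x:y\succeq x\}$.

**Lemma 16.** *In any tournament, $t$ independent uniformly random arms form a transitive set with probability at least $2^{-t(t-1)/2}$.*

PROOF. Consider the sequences $(x_1,\dots,x_t)$ with $x_a\succeq x_b$ whenever $a<b$. The entries of such a sequence form a transitive set. We show by induction on $t$ that every tournament on $K\geq1$ arms has at least $K^t2^{-t(t-1)/2}$ of them.

This is clear for $t=1$. For $t>1$, apply the induction hypothesis inside each $N[x_1]$. These sets have average size $(K+1)/2$, so by convexity the number of sequences is at least

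$$2^{-(t-1)(t-2)/2}\sum_x|N[x]|^{t-1}\ge2^{-(t-1)(t-2)/2}\,K\Big(\frac K2\Big)^{t-1}=K^t2^{-t(t-1)/2}.\qquad\square$$

PROOF OF THEOREM 8. Let $\varepsilon=(\beta(\mathbf P)+1)/K\le1$ and $t=2k$. Draw arms $x_1,\dots,x_t$ independently and uniformly. For $I=(i_1,\dots,i_k)\in\{0,\dots,t\}^k$, define

$$S_I=\Big\{x:\sum_{r:\,i_r\ne0}p_r\mathbf 1(x\le_rx_{i_r})>\tfrac12\Big\}.$$

Let $E_I$ be the event that $|S_I|\le\varepsilon K$ and all $t$ samples lie in $S_I$. The set $S_I$ is determined by at most $k$ of the samples. Conditioning on those samples gives $\Pr(E_I)\le\varepsilon^{t-k}=\varepsilon^k$.

Suppose the samples form a transitive set. Applying EXTEND gives a Banks winner $y$ such that $N[y]$ contains every sample. We have $|N[y]|\le\varepsilon K$ and

$$N[y]=\Big\{x:\sum_rp_r\mathbf 1(x\le_ry)>\tfrac12\Big\}.$$

For each $r$, let $i_r$ index the $<_r$-largest sample satisfying $x_{i_r}\le_ry$. Put $i_r=0$ if there is no such sample.

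For this $I$, the sum defining $S_I$ is at most the sum defining $N[y]$ at every arm, and the two sums agree at every sample. So $S_I\subseteq N[y]$ and $S_I$ contains every sample, which means that $E_I$ occurs.

Lemma 16 and a union bound over $I$ now give

$$2^{-k(2k-1)}\le(2k+1)^k\varepsilon^k.$$

Taking $k$-th roots proves the theorem. □

## E Proofs of Theorem 9 and Corollary 10

PROOF OF THEOREM 9. For any $\mathbf U$, the answers in line 4 are consistent with a single tournament. By Theorem 4, the procedure stops in polynomial time.

Now let $\mathbf P\le\mathbf U$. If $U_{ji}<\frac12$, then $P_{ji}<\frac12$, and hence $U_{ij}\ge P_{ij}>\frac12$. So every answer given in line 4 is correct.

If the procedure returns $(a,a)$, then $a$ is the output of Algorithm 1 on the true tournament. Theorem 4 gives $a\in\mathrm{BA}^+(\mathbf P)$.

If it returns distinct arms $(i,j)$, then both $U_{ij}$ and $U_{ji}$ are at least $\frac12$. The entry in the true winner's direction is at least $\frac12+\Delta_{ij}$. Hence $U_{ij}+U_{ji}\ge1+\Delta_{ij}$. □

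PROOF OF COROLLARY 10. By Theorems 3 and 9, with probability at least $1-\delta$, all but $B_T$ of the first $T$ trials use only arms of $\mathrm{BA}^+(\mathbf P)$. These arms have Banks regret zero. Since $c^*\le K-1$, they have Copeland regret at most $1-1/\log(K+1)$. Every other trial adds at most 1 to either regret. This proves part 1.

For part 2, an arm outside the Banks set has Banks regret 1. An arm inside it has Copeland regret at least $1-2\beta(\mathbf P)/(K-1)$. So by Theorem 5, every arm $i$ satisfies

$$r^{\mathrm{BA}}(i)+r^{\mathrm{CO}}(i)\ge1-(16+o(1))\lambda_K.$$

Averaging over each pair and summing over the trials completes the proof. □
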